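\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\argmin}{argmin}

\title{Accelerated Gradient Dynamics on Riemannian Manifolds:\\ A Short Proof by Averaging the Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To minimize a geodesically convex function, one can follow a second-order dynamical system with vanishing damping $\alpha/t$. Natu, Castera, Fadili and Ochs proved that if $\alpha$ exceeds a curvature-dependent constant $\delta$, then the objective values converge at the rate $o(1/t^2)$ and the trajectory converges to a minimizer. We give a short proof of this theorem under the same hypotheses. The squared distance to any minimizer becomes non-increasing once a weighted time average of the mechanical energy is added to it. For a suitable minimizer this sum tends to zero, and its two terms give the two conclusions. The same computation yields the known rate for $\alpha\le\delta$, as well as convergence of the trajectory for $\alpha=\delta$.
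\end{abstract}

\section{Introduction}

Many constrained problems, such as computing the mean of positive definite matrices, become convex when the feasible set is given a suitable geometry. They then take the form
\begin{equation}\label{problem}
\min_{x\in\M} f(x),
\end{equation}
with $f$ a geodesically convex function on a Riemannian manifold $\M$.

For $\M=\mathbb{R}^n$, \citet{su} modeled the accelerated gradient method of \citet{nesterov} by the equation
\begin{equation}\label{flat}
\ddot X(t)+\frac{\alpha}{t}\dot X(t)+\nabla f(X(t))=0,
\end{equation}
and obtained $f(X(t))-\min f=O(1/t^2)$ for $\alpha\ge3$. \citet{alimisis} carried the equation and the rate over to \eqref{problem}, with $3$ replaced by a constant $\delta\ge3$ that reflects the curvature. The main result of \citet[Theorems 5.1 and 5.2]{natu} says that for $\alpha>\delta$ the rate is $o(1/t^2)$ and $X(t)$ converges to a minimizer.

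The usual Lyapunov functions for these systems contain an inner product of position and velocity. Each conclusion must then be extracted from them by an argument of its own. We use a Lyapunov function without such a term. It is the sum of two non-negative quantities, one for each conclusion. This note contributes the following.
\begin{enumerate}[label=(\roman*)]
\item For $\alpha>\delta$, we derive the little-o rate and the convergence of the trajectory together from one first-order inequality, namely \eqref{key} below.
\item The same inequality gives convergence of the trajectory for $\alpha=\delta$, a case left open by \citet{natu}.
\item It also gives their results for $0<\alpha\le\delta$, so that no second Lyapunov function is needed.
\end{enumerate}
Only textbook Riemannian geometry is used without proof.

\section{Related Work}\label{related}

In the Euclidean and Hilbert settings, \citet{acpr} proved weak convergence of the solutions of \eqref{flat} for $\alpha>3$, and \citet{may} added the rate $o(1/t^2)$. The rate $O(t^{-2\alpha/3})$ for $\alpha\le3$ is found in \citet{aad} and \citet{acr}. Convergence for $\alpha=3$ was settled in $\mathbb{R}^n$ by \citet{jang}; see also \citet{bfn} for the discrete method in Hilbert spaces. Jang and Ryu subtract the energies attached to two cluster points, so that the terms independent of the minimizer cancel, and then solve a linear differential equation. \citet{he} apply this method to a primal-dual system for all $\alpha\ge3$, and obtain the little-o rate for $\alpha>3$ in a further step.

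In the Riemannian setting, \citet{natu} follow the argument of \citet{may} for $\alpha>\delta$ and that of \citet{acr} for $\alpha\le\delta$. For a related system, \citet{zhou} proves the rate $O(1/t^2)$ and the invariance of a ball around a minimizer, again using an energy with a position--velocity term.

Several ingredients of our proof come from these works. The starting relations \eqref{dissipation} and \eqref{second} are those of \citet{may} and \citet{natu}, who also use the integrating factor $t^\alpha$. The closest computation that we know is in \citet{botnguyen}. There, a term of the form $t^{-\alpha}\int^t s^\alpha W(s)\,ds$, with $W$ an energy, bounds the derivative of the squared distance and is then integrated as an error term. Taking a cluster point as the reference point is the classical argument for Fej\'er monotone sequences \citep[Chapter 5]{bc}, and it also closes the convergence proof of \citet{natu}. What we have not seen elsewhere is the use of the averaged energy as a part of the Lyapunov function, and the resulting inequality \eqref{key}.

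\section{Preliminaries from Riemannian Geometry}\label{prelim}

Throughout, $\M$ is a finite-dimensional Riemannian manifold with distance $d$. In this section it is complete, and every exponential map $\Exp_x\colon T_x\M\to\M$ is a diffeomorphism, with inverse $\Log_x$. By the Hopf--Rinow theorem \citep[Chapter 7]{docarmo}, any two points are joined by a minimizing geodesic, and bounded sequences have convergent subsequences.

\paragraph{Geodesic convexity.} A function is geodesically convex if it is convex along every geodesic. For such a differentiable $f$, the tangent line inequality along $s\mapsto\Exp_x(s\Log_xz)$ reads
\begin{equation}\label{convex}
\langle\grad f(x),\Log_xz\rangle\le f(z)-f(x).
\end{equation}

\paragraph{The squared distance.} Let the sectional curvature be at least $K_{\min}$, let $D<\infty$, and set
\begin{equation}\label{constants}
a:=D\sqrt{\max(-K_{\min},0)},\qquad \zeta:=a\coth a,\qquad \delta:=2\zeta+1,
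\end{equation}
with $\zeta:=1$ if $a=0$. The function $\rho_z:=\frac12d(\cdot,z)^2$ is smooth. If $d(x,z)\le D$ and $v\in T_x\M$, then
\begin{equation}\label{comparison}
\grad\rho_z(x)=-\Log_xz,\qquad \langle\Hess\rho_z(x)[v],v\rangle\le\zeta\|v\|^2.
\end{equation}
This is the standard Hessian comparison, on which \citet{alimisis} and \citet{natu} also rely. Its proof is recalled in Appendix \ref{app}.

\section{Problem Setting}

For $\alpha>0$ and $x_0\in\M$, the system of \citet{alimisis} is
\begin{equation}\label{ode}
\nabla\dot X(t)+\frac{\alpha}{t}\dot X(t)+\grad f(X(t))=0\quad(t>0),\qquad X(0)=x_0,\quad\dot X(0)=0,
\end{equation}
where $\nabla\dot X$ is the covariant acceleration.

\begin{definition}
By a solution we mean a curve $X\colon[0,\infty)\to\M$ that is $C^1$ on $[0,\infty)$, is $C^2$ on $(0,\infty)$, and obeys \eqref{ode}.
\end{definition}

The hypotheses are those of \citet{natu}.

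\begin{assumption}\label{A1}
The function $f$ is geodesically convex and has a Lipschitz continuous gradient. The manifold $\M$ is complete, and $\Exp_x$ is a diffeomorphism for every $x\in\M$.
\end{assumption}

\begin{assumption}\label{A2}
The sectional curvature is at least $K_{\min}>-\infty$, and $\argmin_\M f$ is non-empty. Some geodesically convex set $\mathcal C$ of diameter at most $D<\infty$ contains $\argmin_\M f$ and every solution of \eqref{ode}. If the supremum $K_{\max}$ of the sectional curvature is positive, then $D<\pi/\sqrt{K_{\max}}$.
\end{assumption}

We define $\delta$ by \eqref{constants}, which gives the same threshold as in \citet{natu}, and write $f^\star:=\min_\M f$.

\begin{remark}
Our statements concern any given solution, so existence and uniqueness play no role. The set $\mathcal C$ is used only through the bound $d(X(t),z)\le D$ for all $t\ge0$ and all minimizers $z$.
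\end{remark}

\section{Main Results}

Theorem \ref{main} is the main result of \citet{natu}. The first step of its proof is valid for every $\alpha>0$. We reuse that step for $\alpha=\delta$ in Theorem \ref{critical} and for $\alpha\le\delta$ in Theorem \ref{subcritical}.

\subsection{Little-o rate and convergence of the trajectory when $\alpha>\delta$}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\alpha>\delta$. Then every solution $X$ of \eqref{ode} converges to a point of $\argmin_\M f$ as $t\to\infty$, and
\[
f(X(t))-f^\star=o\Big(\frac1{t^2}\Big),\qquad \|\dot X(t)\|=o\Big(\frac1t\Big).
\]
\end{theorem}

\begin{proof}
Put $p:=2\alpha/\delta$. For $t>0$ and $z\in\argmin_\M f$, define
\begin{align*}
W(t)&:=\tfrac12\|\dot X(t)\|^2+f(X(t))-f^\star, & h_z(t)&:=\tfrac12d(X(t),z)^2,\\
A(t)&:=t^{1-\alpha}\int_0^ts^\alpha W(s)\,ds, & E_z(t)&:=p\,h_z(t)+A(t).
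\end{align*}
All four functions are non-negative, and $A$ does not depend on $z$. The proof has two steps.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha>0$, every minimizer $z$ and every $t>0$,
\begin{align}
t^2W(t)&\le(\alpha+1)A(t),\label{average}\\
tE_z'(t)&\le(2-p)A(t).\label{key}
\end{align}
\item If $\alpha>\delta$, then $E_{\tilde x}(t)\to0$ for some minimizer $\tilde x$.
\end{enumerate}

\emph{Step (i).} By \eqref{ode},
\begin{equation}\label{dissipation}
W'=\langle\nabla\dot X+\grad f(X),\dot X\rangle=-\frac\alpha t\|\dot X\|^2\le0 .
\end{equation}
So $W(s)\ge W(t)$ in the integral defining $A(t)$, which gives \eqref{average}.

Next, differentiate $h_z=\rho_z\circ X$ twice and use \eqref{ode}, \eqref{comparison} and \eqref{convex}:
\begin{equation}\label{second}
\begin{aligned}
h_z''+\frac\alpha th_z'
&=\langle\Hess\rho_z(X)[\dot X],\dot X\rangle+\langle\Log_Xz,\grad f(X)\rangle\\
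&\le\zeta\|\dot X\|^2-\big(f(X)-f^\star\big)=\frac\delta2\|\dot X\|^2-W.
\end{aligned}
\end{equation}
Multiply by $pt^\alpha$. Since $\frac{p\delta}2\|\dot X\|^2=-tW'$ by \eqref{dissipation}, we get $(pt^\alpha h_z')'\le-t^{\alpha+1}W'-pt^\alpha W$, that is,
\[
\big(pt^\alpha h_z'+t^{\alpha+1}W\big)'\le(\alpha+1-p)\,t^\alpha W.
\]
The bracket on the left tends to $0$ as $t\downarrow0$, because $X$ is $C^1$ on $[0,\infty)$. Integrating over $(0,t]$ and multiplying by $t^{1-\alpha}$ therefore gives
\[
pt\,h_z'+t^2W\le(\alpha+1-p)A.
\]
By the definition of $A$ we have $t^2W=tA'+(\alpha-1)A$. Substituting this yields \eqref{key}.

\emph{Step (ii).} Now $p>2$, so every $E_z$ is non-increasing by \eqref{key}. Moreover $\liminf_{t\to\infty}A(t)=0$. Otherwise \eqref{key} would give $E_z'(t)\le-c/t$ for some $c>0$ and all large $t$, and $E_z$ would become negative.

As $X$ is bounded, we can thus choose $t_k\to\infty$ such that $A(t_k)\to0$ and $X(t_k)$ converges to some $\tilde x\in\M$. By \eqref{average}, $f(X(t_k))\to f^\star$, so $\tilde x$ is a minimizer. The function $E_{\tilde x}=p\,h_{\tilde x}+A$ is then non-increasing and tends to $0$ along $(t_k)$. Hence it tends to $0$ as $t\to\infty$, and so do both of its terms. The first gives $X(t)\to\tilde x$. The second gives $t^2W(t)\to0$ by \eqref{average}, which contains both rates.
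\end{proof}

\begin{remark}[Comparison with earlier proofs]
Up to a constant factor, \citet{may} and \citet{natu} work with
\[
t^2W+p\big(th_z'+(\alpha-1)h_z\big),\qquad\text{which equals}\qquad tE_z'+(\alpha-1)E_z .
\]
Passing from this expression to $E_z$ itself removes the mixed term $th_z'$. The following parts of their proof are then no longer needed:
\begin{enumerate}[label=(\alph*)]
\item absorbing the mixed term by the Cauchy--Schwarz inequality and a quadratic estimate;
\item showing that $tW$ is integrable, that $t^2W$ has a limit, and that this limit is zero;
\item showing that $h_z$ has a limit, by a second differential inequality and Fubini's theorem.
\end{enumerate}
The route of \citet{jang} and \citet{he} replaces (c) by a comparison of two cluster points and the asymptotics of a linear differential equation. It keeps the mixed term and still needs (b) for the little-o rate.
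\end{remark}

\subsection{Convergence of the trajectory in the critical case $\alpha=\delta$}

The next result is a Riemannian counterpart of the theorem of \citet{jang}. As in their proof, the point is that part of the Lyapunov function does not depend on the minimizer.

\begin{theorem}\label{critical}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\alpha=\delta$. Then every solution of \eqref{ode} converges to a point of $\argmin_\M f$.
\end{theorem}

\begin{proof}
Here $p=2$, so every $E_z$ is non-increasing by \eqref{key}. Since $0\le A\le E_z$, the number $m:=\liminf_{t\to\infty}A(t)$ is finite. Choose $t_k\to\infty$ with $A(t_k)\to m$ and $X(t_k)\to\tilde x$. By \eqref{average}, $\tilde x$ is a minimizer. The monotone function $E_{\tilde x}$ tends to $m$ along $(t_k)$, hence as $t\to\infty$. Therefore
\[
\limsup_{t\to\infty}p\,h_{\tilde x}(t)=m-\liminf_{t\to\infty}A(t)=0.\qedhere
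\]
\end{proof}

\subsection{Rates in the sub-critical case $0<\alpha\le\delta$}

Finally, we recover Theorems 5.3 and 5.5 of \citet{natu}.

\begin{theorem}\label{subcritical}
Let Assumptions \ref{A1} and \ref{A2} hold and let $0<\alpha\le\delta$. Then every solution $X$ of \eqref{ode} satisfies
\[
f(X(t))-f^\star=O\big(t^{-2\alpha/\delta}\big).
\]
If moreover $f\ge f^\star+\frac\mu2d(\cdot,\tilde x)^2$ for some minimizer $\tilde x$ and some $\mu>0$, then $d(X(t),\tilde x)^2=O(t^{-2\alpha/\delta})$.
\end{theorem}

\begin{proof}
Fix a minimizer $z$. Since $p\le2$ and $A\le E_z$, inequality \eqref{key} gives $tE_z'\le(2-p)E_z$. Thus $t^{p-2}E_z(t)$ is non-increasing. For $t\ge1$, \eqref{average} now yields
\[
f(X(t))-f^\star\le(\alpha+1)\,t^{-2}E_z(t)\le(\alpha+1)E_z(1)\,t^{-p}.
\]
This is the first claim. The second follows from $d(X(t),\tilde x)^2\le\frac2\mu(f(X(t))-f^\star)$.
\end{proof}

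\section{Conclusion}

All four convergence theorems of \citet{natu}, and convergence at the threshold, follow from the inequality $t(p\,h_z+A)'\le(2-p)A$ and the monotonicity of the mechanical energy. The phase transition at $\alpha=\delta$ appears as the change of sign of $2-p$.

The proof uses two features of their setting: the solution starts at $t=0$, and bounded subsets of $\M$ are relatively compact. It does not address whether $\delta$ is the best threshold. It would be interesting to know whether averaging the energy also shortens the analysis of discrete accelerated methods on manifolds.

\appendix

\section{Derivatives of the Squared Distance}\label{app}

We recall the classical proof of \eqref{comparison} from the first and second variation formulas \citep[Chapter 9]{docarmo}. Since $\Exp_z$ is a diffeomorphism, there is exactly one geodesic $\gamma\colon[0,1]\to\M$ from $z$ to $x$, and it is minimizing. Hence $\rho_z=\frac12\|\Log_z(\cdot)\|^2$ is smooth, $\gamma'(1)=-\Log_xz$, and $\|\gamma'\|=d(x,z)\le D$.

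Let $P$ be the parallel field along $\gamma$ with $P(1)=v$. Let $\varphi(s):=\sinh(as)/\sinh a$, or $\varphi(s):=s$ if $a=0$. The curve $\gamma_\varepsilon(s):=\Exp_{\gamma(s)}(\varepsilon\varphi(s)P(s))$ joins $z$ to $\Exp_x(\varepsilon v)$, so
\[
\rho_z(\Exp_x(\varepsilon v))\le e(\varepsilon):=\frac12\int_0^1\|\gamma_\varepsilon'(s)\|^2\,ds,
\]
with equality at $\varepsilon=0$. At that point the first derivatives of the two sides agree and their second derivatives are ordered. The first variation formula gives $\langle\grad\rho_z(x),v\rangle=e'(0)=\langle\gamma'(1),v\rangle$, which is the first claim.

The second variation formula has no boundary term, because the curves $\varepsilon\mapsto\gamma_\varepsilon(s)$ are geodesics. Let $K$ be the sectional curvature of the plane spanned by $P$ and $\gamma'$, and read $K\|P\wedge\gamma'\|^2$ as $0$ when these vectors are dependent. Then $K\|P\wedge\gamma'\|^2\ge-a^2\|v\|^2$, and so
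\begin{align*}
\langle\Hess\rho_z(x)[v],v\rangle\le e''(0)
&=\int_0^1\big((\varphi')^2\|v\|^2-\varphi^2K\|P\wedge\gamma'\|^2\big)\,ds\\
&\le\|v\|^2\int_0^1\big((\varphi')^2+a^2\varphi^2\big)\,ds.
\end{align*}
Since $\varphi''=a^2\varphi$ and $\varphi(0)=0$, the last integral equals $\varphi(1)\varphi'(1)=\zeta$.

\end{document}
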